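# Exact and Sharp Discovery Rates for Online Control of False Discovery Rate on All Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multiple testing, each hypothesis is accepted or rejected before the next one is seen. Javanmard and Montanari [JM15] introduced the rules LOND and LORD, bounded their FDR and mFDR among the first $n$ hypotheses, and gave lower bounds on their numbers of discoveries.

We require error control on every window of consecutive hypotheses, and we determine the best discovery rate compatible with this stronger guarantee. First, we prove that LORD, with a larger budget than originally allowed, controls the ordinary FDR on every window under independence. With a suitable sequence of levels, it is exactly optimal among all rules that have this property and use only past decisions.

Next, we add an allowance $\eta$ to the discovery count of a window, keep ordinary control on initial segments, and let rules use all past $p$-values. In the mixture model we find the smallest possible loss relative to the oracle discovery rate, up to a factor $1+o(1)$ as $\eta\to\infty$. One rule attains it without knowing the model. The loss is an explicit constant times $\eta^{-2}$, $\eta^{-1}$ or $\eta^{-2/3}$ for flat-tailed, two-sided Gaussian and power-law alternatives, respectively.

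## 1 Introduction

When many hypotheses are tested, it is customary to bound the false discovery rate (FDR), the expected fraction of discoveries that are wrong [BH95]. Often the hypotheses arrive over time and must be decided at once. Foster and Stine [FS08] controlled a variant, the mFDR, in this setting. The first online control of FDR is due to Javanmard and Montanari [JM15].

These guarantees concern all discoveries made since the start. Consider a gene database that has been mined for twenty years. Its early discoveries may be numerous and correct, and an online rule then permits many later errors. A reader who uses only last year's findings is not protected. This is called *piggybacking* [RYWJ17]. It leads to the following requirement.

> *For every $m<n$, the error rate among the discoveries made at steps $m+1,\dots,n$ must be at most $\alpha$, whatever happened earlier.*

Two questions arise.

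I. *Which rule makes the most discoveries under this requirement?*

II. *If the requirement is relaxed by a fixed number of discoveries per window, exactly how much power is still lost?*

Our contributions are the following.

**Control of FDR and mFDR on all windows.** The LORD theorem [JM15, Theorem 2.4] bounds mFDR on initial segments and FDR at discovery times, for levels with $\sum_k\beta_k=\alpha$. For nonincreasing levels and independent $p$-values, we bound both on every window. We need only $1-\prod_k(1-\beta_k)\le\alpha$, and this condition is necessary (Theorem 2.1).

**An exactly optimal rule.** Among rules based on past decisions that control FDR on every window, the largest discovery rate is attained by LORD (Theorem 5.1).

**The sharp cost of window control.** For rules that may use all past $p$-values, we prove upper and lower bounds on the loss of discovery rate that agree in the leading constant. The optimal rule needs no knowledge of the $p$-value distribution (Theorem 5.2). This is our main result.

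Section 2 gives the rules and their error guarantees. Section 3 compares them with earlier rules, and Section 4 discusses the assumptions. Discovery rates are in Section 5. Proofs are in Section 6, with some calculus left to the Appendix.

### 1.1 Different criteria: FDR and mFDR on a window

Fix $\alpha\in(0,1)$. Hypothesis $H_i$ has $p$-value $p_i\in[0,1]$, and $N_i$ is the indicator that it is null. An *online rule* is a sequence of Borel functions $\alpha_i=\alpha_i(p_1,\dots,p_{i-1})\in[0,1]$, with decisions $T_i=\mathbb I(p_i\le\alpha_i)$. It is *decision-based* if $\alpha_i$ depends only on $T_1,\dots,T_{i-1}$, as in [JM15].

For $0\le m<n$, let
$$D(m,n)=\sum_{m<i\le n}T_i,\qquad V(m,n)=\sum_{m<i\le n}N_iT_i,\qquad D(n)=D(0,n).$$
For an allowance $\eta\ge1$, and with $0/0=0$, put
$$\mathrm{mFDR}_\eta(m,n)=\frac{\mathbb EV(m,n)}{\mathbb ED(m,n)+\eta},\qquad \mathrm{FDR}_\eta(m,n)=\mathbb E\,\frac{V(m,n)}{D(m,n)+\eta-1}.$$
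Thus $\mathrm{FDR}_1$ is the ordinary FDR. We use two assumptions.

- **(CV) Conditional validity.** There is a filtration $(\mathcal F_i)$ such that $p_i$ is $\mathcal F_i$-measurable, $N_i$ is $\mathcal F_{i-1}$-measurable, and $\mathbb P(p_i\le x\mid\mathcal F_{i-1})\le x$ for all $x\in[0,1]$ on $\{N_i=1\}$. Hypotheses may therefore be chosen in the light of earlier results.
- **(IND) Independence.** The $N_i$ are deterministic. The null $p$-values satisfy $\mathbb P(p_i\le x)\le x$, are mutually independent, and are independent of the non-null ones.

We call a rule **$\eta$-valid** if:

- **(V1)** under (CV), $\mathrm{mFDR}_\eta(m,n)\le\alpha$ for all $m<n$;
- **(V2)** under (IND), $\mathrm{FDR}_\eta(m,n)\le\alpha$ for all $m<n$;
- **(V3)** for $m=0$, both bounds hold with $\eta=1$.

Property (V3) alone is the usual online guarantee.

### 1.2 Further related work

*Online FDR control.* Alpha-investing was generalized in [AR14]. Monotone versions control FDR under independence [JM18]. They were improved by LORD++ [RYWJ17] and by SAFFRON [RZWJ18], which adapts to the null proportion as in [S02]. Later work treats stopping times and dependence [XR22, FXR24, XFR26]. Asymptotic optimality for cumulative criteria is studied in [CA17, GSW23].

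*Recent discoveries.* The closest earlier work is [RYWJ17], followed by [RKJC21]. It controls an exponentially discounted FDR for a discount factor chosen in advance. Lu et al. [LHRWZ26] control a time average of the false discovery proportion over windows of one fixed length, when the truth is revealed after each test. We treat all windows without such feedback, and we identify the optimal power.

*Techniques.* Wealth accounting comes from [FS08], charging only large $p$-values from [RZWJ18], and the leave-one-out argument from [JM18, RYWJ17]. Theorem 2.2 is an adaptation of these ideas that we use as a tool. Product budgets go back to Šidák and appear in online familywise error control [TR21]. Decompositions over successive rejections are used for other ordered rules in [LGSF17, GGLS26]. Theorem 5.2 is proved by the verification method of average-reward control. A related trade-off between storage and utility, with gap $(\log B)^2/B^2$ at capacity $B$, appears in energy harvesting [SK13].

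### 1.3 Notations

We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The relation $f\sim g$ means $f/g\to1$. Integrals without limits are Lebesgue integrals over $[0,1]$. The constant $C$ may change from line to line and depends only on $\alpha$ and the distribution $G$ of Section 5.

## 2 Main results

### 2.1 LORD algorithm

Given a sequence $\beta$, LORD sets $\alpha_i=\beta_{i-\tau}$, where $\tau$ is the time of the last discovery before $i$, or $0$ if there is none. Let
$$\mathcal S=\Big\{\beta:\ 1\ge\beta_1\ge\beta_2\ge\dots\ge0,\quad \prod_{k\ge1}(1-\beta_k)\ge1-\alpha\Big\}.$$
This set contains every nonincreasing nonnegative sequence with sum $\alpha$.

**Theorem 2.1.** *For every $\beta\in\mathcal S$, LORD is $1$-valid. In particular, under (IND) its ordinary FDR is at most $\alpha$ on every window.*

The budget cannot be enlarged. If all hypotheses are null with independent uniform $p$-values, then $\mathrm{FDR}_1(0,n)=1-\prod_{k\le n}(1-\beta_k)$.

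### 2.2 Capped algorithms

A *capped rule* consists of a cap $B\ge\alpha$, a level $a(w)\in[0,1]$ and a charge $c(w,p)\in[0,w)$. Here $a$ and $c$ are Borel functions of the wealth $w>0$ and of $p\in[0,1]$. We require:

- **(R1)** $c(w,\cdot)$ is nondecreasing, vanishes on $[0,a(w)]$, and satisfies $\int c(w,p)\,dp\ge a(w)$;
- **(R2)** $a(w)$ and $w-c(w,p)$ are nondecreasing in $w$.

Starting from $W_0=\alpha$, the rule sets
$$\alpha_i=a(W_{i-1}),\qquad W_i=B\wedge\big(W_{i-1}+\alpha T_i-c(W_{i-1},p_i)\big).\tag{1}$$
An example is $a(w)=(w\wedge1)/4$ with $c(w,p)=2a(w)\mathbb I(p>1/2)$.

To learn from data, we may reserve a deterministic set of *pilot* steps, at which $a=c=0$.

**Theorem 2.2.** *Every capped rule with $B\le\alpha\eta$ is $\eta$-valid. This remains true if the triple $(a,c,B)$ used at each non-pilot step, with $B\le\alpha\eta$, is selected measurably from the earlier pilot $p$-values.*

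## 3 Comparison with LOND and LORD++

Control on initial segments does not imply control on windows. Let the first $m$ hypotheses be non-null with $p$-value $0$. Let all later ones be null, with independent uniform $p$-values.

LOND uses $\alpha_i=\beta_i(D(i-1)+1)$, so its levels after time $m$ are at least $(m+1)\beta_i$. For $\beta_i\propto i^{-s}$ with $1<s<2$, these lower bounds have a sum of order $m^{2-s}$.

LORD++ with spending sequence $(\gamma_k)$ has levels at least $\alpha\sum_{j=2}^m\gamma_{i-j}$ after time $m$. Their sum tends to $\alpha\sum_kk\gamma_k$ as $m\to\infty$. This is infinite for the default sequence of [RYWJ17].

In both cases the number of later false discoveries dominates a sum of independent Bernoulli variables with diverging mean. Hence $\sup_{m<n}\mathrm{FDR}_\eta(m,n)=1$ for every $\eta$, with the supremum also taken over these streams.

## 4 Discussion

### 4.1 Assumptions

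Our FDR bounds use independence, as do the original bounds for LORD++ and SAFFRON. Our mFDR bounds condition on the whole past. Both assumptions are stronger than those of [JM15], which condition only on the discovery count or on the last discovery time.

All rules here are deterministic. The converse in Theorem 5.1 uses only FDR control under independence. The converse in Theorem 5.2 uses only (V1), and it does use the possibility that hypotheses are chosen adaptively.

### 4.2 Choosing the allowance

Under (V1), the expected number of errors in a window exceeds $\alpha\,\mathbb ED(m,n)$ by at most $\alpha\eta$. Theorem 5.2 converts this excess into power. The error guarantees hold in finite samples, whereas that theorem lets $n\to\infty$ and then $\eta\to\infty$. We make no claim about the computational cost of the adaptive rule.

## 5 Total discovery rate

We use the mixture model of [JM15]. The $p$-values are i.i.d. with continuous distribution function $G(x)=(1-\varepsilon)x+\varepsilon F(x)$. Error control is still required for all streams, as in Section 1.1.

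### 5.1 Discovery rate of LORD

Define
$$\psi(\beta)=\sum_{j\ge0}\ \prod_{k=1}^j\big(1-G(\beta_k)\big)\in[1,\infty].$$

**Theorem 5.1.** *The function $\psi$ has a minimizer $\beta^*$ in $\mathcal S$. Every decision-based rule satisfying (V2) with $\eta=1$ obeys*
$$\limsup_{n\to\infty}\ \mathbb ED(n)/n\le1/\psi(\beta^*).$$
*LORD with sequence $\beta^*$ is $1$-valid and has $\mathbb ED(n)/n\to1/\psi(\beta^*)$.*

### 5.2 Discovery rate with an allowance

We make the following assumption.

**(A)** $G$ has a density $g$ that is continuous and nonincreasing on $(0,1]$, with $\pi_0:=g(1)>\alpha$. For all small $x$, $G(x)\ge x\log^2(1/x)$. At the point $a_*$ defined next, $g$ is differentiable and $g'(a_*)<0$.

The function $b(a)=\alpha G(a)-\pi_0a$ is concave, positive near $0$ and negative at $1$. It therefore has a unique zero $a_*\in(0,1)$, and $b'(a_*)<0$. Put $r_*=G(a_*)$.

This is the oracle rate. Indeed, suppose that a rule satisfies $\varpi\sum_{i\le n}\mathbb E\alpha_i\le\alpha(\mathbb ED(n)+1)$ for some $\varpi>\alpha$ and all $n$. By Jensen's inequality, its long-run rate is at most $G(a)$, where $a>0$ solves $\alpha G(a)=\varpi a$. Since $G$ is a mixture with null proportion $\pi_0$, (V3) implies this condition with $\varpi=\pi_0$. LORD++ satisfies it with $\varpi=1$. SAFFRON with parameter $\lambda$ satisfies it with $\varpi=(1-G(\lambda))/(1-\lambda)$.

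To state the loss relative to $r_*$, define
$$\Delta=\pi_0-\alpha g(a_*),\qquad \mu=\frac{g(a_*)}{\Delta},\qquad \omega=\frac{\Delta^3}{2\pi_0|g'(a_*)|},\qquad h=\mu(g-\pi_0).$$
For $s>0$, let
$$Q_s(q)=\int hq+\frac s2\Big(\alpha^2r_*+\pi_0\int q^2\Big),\qquad \Lambda(s)=\min\Big\{Q_s(q):\ q\ge0,\ \int q=a_*\Big\}.$$
Let $S=\Lambda^{-1}$, and define $\ell_\eta>0$ by
$$\mathcal B(\ell_\eta)=\alpha\eta,\qquad\text{where}\quad \mathcal B(\ell)=\int_{-\infty}^{\infty}\frac{dy}{S(\ell+\omega y^2)}.\tag{2}$$
Lemma 6.1 shows that these objects are well defined.

**Theorem 5.2.**

*(a) Let $G$ satisfy (A). Every online rule satisfying (V1) obeys*
$$\limsup_{n\to\infty}\ \mathbb ED(n)/n\le r_*-(1-o(1))\,\ell_\eta.$$

*(b) For each $\eta\ge1$ there is an $\eta$-valid rule, depending only on $\alpha$ and $\eta$, such that for every $G$ satisfying (A),*
$$\liminf_{n\to\infty}\ \mathbb ED(n)/n\ge r_*-(1+o(1))\,\ell_\eta.$$

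*The $o(1)$ terms depend only on $(G,\alpha,\eta)$ and vanish as $\eta\to\infty$.*

Since $\ell_\eta\to0$, for large $\eta$ the rule in (b) has a strictly higher rate than every LORD++ rule. If $g$ is strictly decreasing, the same holds against SAFFRON with any fixed $\lambda$.

The size of $\ell_\eta$ is determined by the density of the *largest* $p$-values.

**Corollary 5.3.** *Assume (A).*

*(i) If $g=\pi_0$ on $[\lambda,1]$ and $g>\pi_0$ on $(0,\lambda)$, for some $\lambda<1$, then*
$$\ell_\eta\sim\frac{\pi^2\sigma^4}{4\omega\alpha^2\eta^2},\qquad \sigma^2=\alpha^2r_*+\frac{\pi_0a_*^2}{1-\lambda}.$$

*(ii) If $h(1-x)\sim h_0x^\gamma$ as $x\downarrow0$, with $h_0,\gamma>0$, then*
$$\ell_\eta\sim\left(\frac{\int_{-\infty}^\infty(1+v^2)^{-1-1/\gamma}\,dv}{A\sqrt\omega\,\alpha\eta}\right)^{\frac{2\gamma}{\gamma+2}},\qquad A=\frac{\gamma\,h_0^{-1/\gamma}}{(\gamma+1)\pi_0a_*}\left(\frac{2\gamma+1}{(\gamma+1)a_*}\right)^{1+1/\gamma}.$$

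Both examples below satisfy (A) when $0<\varepsilon<1-\alpha$.

**Example 1 (Power law).** Let $F(x)=x^\kappa$ with $0<\kappa<1$. Then $\gamma=1$ and $h_0=\mu\varepsilon\kappa(1-\kappa)$. The loss has order $\eta^{-2/3}$.

**Example 2 (Mixture of Gaussians).** For two-sided tests with alternative $\mathsf N(\xi,1)$, $\xi\ne0$, we have $F'(p)=e^{-\xi^2/2}\cosh\big(\xi\Phi^{-1}(1-p/2)\big)$, where $\Phi$ is the standard normal distribution function. Then $\gamma=2$ and $h_0=\mu\varepsilon\pi\xi^2e^{-\xi^2/2}/4$. The loss has order $\eta^{-1}$.

## 6 Proof of theorems and lemmas

### 6.1 Proof of Theorem 2.1

Fix $m<n$ and write $D=D(m,n)$, $V=V(m,n)$.

*Control of mFDR.* If $j$ steps have elapsed at time $i$ since the last discovery, or since time $0$, put $W_i=1-\prod_{k>j}(1-\beta_k)\in[0,\alpha]$. Let $W'$ be the value that $W_{i+1}$ takes after an acceptance. Then
$$W_i=\alpha_{i+1}+(1-\alpha_{i+1})W'.$$
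The variable $(N_{i+1}-\alpha)T_{i+1}+W_{i+1}$ equals $W'\le W_i$ after an acceptance, and is at most $N_{i+1}$ after a rejection. Under (CV) its conditional mean is thus at most $W_i$. Summing gives $\mathbb E(V-\alpha D)\le\mathbb EW_m\le\alpha$.

*Control of FDR.* Condition on $p_1,\dots,p_m$ and on all non-null $p$-values. Let $\tau_0=m$, and let $\tau_1<\dots<\tau_D$ be the discovery times in the window. For $0\le k\le D$, define:

- $I_k=1$ if there is a $(k+1)$-th discovery and it is false, and $I_k=0$ otherwise;
- $J_0=0$ and $J_{k+1}=I_k(J_k+1)$, the length of the current run of false discoveries;
- $\sigma_k$, the first non-null index in $(\tau_k,n]$ that would be rejected if no null were rejected after $\tau_k$, with $\sigma_k=\infty$ if there is none.

Let $L(s)$ be the number of discoveries in $[s,n]$ when a discovery is forced at $s$, with $L(\infty)=0$. It depends only on the $p$-values after $s$. Set $M_k=k+L(\sigma_k)$. We claim that
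$$I_k=0\ \Rightarrow\ M_k=D,\qquad\qquad I_k=1\ \Rightarrow\ M_{k+1}\ge M_k+1.\tag{3}$$
If $I_k=0$, the next discovery is at $\sigma_k$ or there is none, which gives the first implication. The second is trivial if $\sigma_k=\infty$. Otherwise $\tau_{k+1}<\sigma_k$. Since $\beta$ is nonincreasing, further discoveries before $\sigma_k$ can only raise the level at $\sigma_k$. Hence $\sigma_{k+1}\le\sigma_k$, and the trajectory forced at $\sigma_{k+1}$ also rejects at $\sigma_k$. It follows that $L(\sigma_{k+1})\ge L(\sigma_k)$, proving (3).

Put $z_k=J_k/M_k$ and $z_k^+=(J_k+1)/(M_k+1)$. As $J_k\le k\le M_k$, we have $z_k\le z_k^+$. All sums below are over $0\le k\le D$.

Counting by runs gives $\sum(1-I_k)J_k=V$ and $\sum(1-I_k)(J_k+1)=D+1$. Therefore, by (3),
$$\frac VD-\alpha=\sum(1-I_k)(z_k-\alpha z_k^+)=(1-\alpha)\sum(z_k-I_kz_k^+)+\sum(I_k-\alpha)(z_k^+-z_k).\tag{4}$$
The first sum on the right is nonpositive, because $z_0=0$ and $z_{k+1}\le I_kz_k^+$ by (3).

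For the second sum, fix $k$ and condition on the history up to $\tau_k$, on the event $\{k\le D\}$. This determines $J_k$ and $\sigma_k$. The variable $I_k$ depends only on null $p$-values strictly between $\tau_k$ and $\sigma_k$. The variable $z_k^+-z_k\ge0$ depends only on null $p$-values after $\sigma_k$. The two are therefore conditionally independent. By (IND), the conditional mean of $I_k$ is at most $1-\prod_j(1-\beta_j)\le\alpha$. So the second sum has nonpositive expectation, and (4) gives $\mathbb E(V/D)\le\alpha$. ∎

### 6.2 Proof of Theorem 2.2

Write $c_i=c(W_{i-1},p_i)$ and $D=D(m,n)$. Wealth stays positive, so (1) gives
$$\sum_{m<i\le n}c_i\le W_m+\alpha D\le\alpha(\eta+D).\tag{5}$$
For a null hypothesis, (CV) and (R1) give $\mathbb E(T_i\mid\mathcal F_{i-1})\le\alpha_i\le\mathbb E(c_i\mid\mathcal F_{i-1})$. With (5), this proves (V1).

Now assume (IND). Null pilot hypotheses are almost surely accepted. Take any other null index $i$ in the window and condition on all $p_j$ with $j\ne i$. This fixes $\alpha_i$ and all selected triples.

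By (R1) and (R2), the update (1) is nondecreasing in the wealth and nonincreasing in the $p$-value. Hence the number $d(p_i)$ of discoveries in the window other than $i$ is nonincreasing in $p_i$. Put $d_0=d(\alpha_i)$. If $T_i=1$, then $D\ge d_0+1$. If $c_i>0$, then $p_i>\alpha_i$ and $D\le d_0$. Conditionally, therefore,
$$\mathbb E\frac{T_i}{D+\eta-1}\le\frac{\alpha_i}{d_0+\eta}\le\mathbb E\frac{c_i}{d_0+\eta}\le\mathbb E\frac{c_i}{D+\eta}.$$
Summing and using (5) proves (V2). For $m=0$, (5) holds with $\eta=1$, which proves (V3). ∎

### 6.3 Proof of Theorem 5.1

Let $\psi_K$ be the sum of the terms $j<K$ in $\psi$. The set $\mathcal S$ is compact in the product topology, and the continuous functions $\psi_K$ increase to $\psi$. Hence $\psi$ has a minimizer $\beta^*$, and $\min_{\mathcal S}\psi_K\uparrow\psi(\beta^*)$.

Take a rule as in the theorem and any values $p_1,\dots,p_m$. Let $b_1,b_2,\dots$ be the levels it uses next, as long as it makes no discovery. Consider the stream whose first $m$ hypotheses are non-null with these deterministic $p$-values, followed by independent uniform nulls. It satisfies (IND), so
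$$\alpha\ge\mathrm{FDR}_1(m,m+j)=1-\prod_{k\le j}(1-b_k)\qquad\text{for all }j.$$
Thus $b_k\to0$, and the sequence $\beta$ whose $k$-th term is the $k$-th largest of the $b$'s belongs to $\mathcal S$. Moreover, $\prod_{k\le j}(1-G(b_k))\ge\prod_{k\le j}(1-G(\beta_k))$ for every $j$.

Return to the mixture model, with discovery times $0=\tau_0<\tau_1<\cdots$. We have shown that $(\tau_{k+1}-\tau_k)\wedge K$ has conditional mean at least $\min_{\mathcal S}\psi_K$, given the history up to $\tau_k$. The sum of these truncated gaps over $\{k:\tau_k\le n\}$ is at most $n+K$. Hence
$$(\mathbb ED(n)+1)\min_{\mathcal S}\psi_K\le n+K.$$
Let $n\to\infty$ and then $K\to\infty$ to obtain the upper bound.

The gaps of LORD with sequence $\beta^*$ are i.i.d. with mean $\psi(\beta^*)$. The elementary renewal theorem and Theorem 2.1 complete the proof. ∎

### 6.4 Preliminaries for Theorem 5.2

The following lemma is proved in the Appendix.

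**Lemma 6.1.**

*(i) The minimum defining $\Lambda(s)$ is attained at $q_s=(\theta_s-h)_+/(\pi_0s)$, where $\theta_s>0$ is continuous in $s$. Moreover,*
$$\Lambda(s)=\theta_sa_*+\frac{s\alpha^2r_*}2-\int\frac{(\theta_s-h)_+^2}{2\pi_0s},\qquad s+\theta_s\le C\Lambda(s).\tag{6}$$

*(ii) $\Lambda$ is an increasing bijection of $(0,\infty)$, and $x/S(x)$ is nonincreasing.*

*(iii) $\mathcal B$ is a decreasing bijection of $(0,\infty)$, and $\sqrt\ell\,\mathcal B(\ell)$ is nonincreasing. Also $\ell_\eta\to0$ and $\ell_\eta\ge1/(C\eta^2)$.*

*(iv) The range $|y|\le M\sqrt{\ell/\omega}$ contributes a fraction at least $(2/\pi)\arctan M$ of the integral $\mathcal B(\ell)$.*

Put $\nu=2\omega/\Delta$ and
$$K(a,y)=r_*-G(a)-(\mu-y)b(a).$$
The function $K(\cdot,0)$ is convex. At $a_*$ it vanishes together with its derivative, and its second derivative is $(1+\alpha\mu)|g'(a_*)|=\Delta/\nu$. So $a_*$ is its only zero.

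Since $K(a,y)=K(a,0)+yb(a)$, the minimizers of $K(\cdot,y)$ tend to $a_*$ as $y\to0$. Expanding at $a_*$, where $b'=-\Delta$, gives
$$\min_aK(a,y)\sim-\omega y^2,\qquad K(a_*+\nu y,y)\sim-\omega y^2\qquad(y\to0).\tag{7}$$

Both halves of the theorem rest on one identity. Let $f$ be convex and differentiable, and put $u(w)=f(w)-\mu w$. For a wealth $w$, a level $a$ and a bounded charge $c(\cdot)$, define
$$X=\alpha\mathbb I(p\le a)-c(p),\qquad \Gamma=r_*-G(a)+\mathbb E\big[u(w+X)-u(w)\big],$$
where $p$ has law $G$. Let $y=f'(w)$ and $R(z)=f(w+z)-f(w)-yz\ge0$. We have
$$\mathbb EX=b(a)-\pi_0\Big(\int c-a\Big)-\frac1\mu\int hc,$$
and hence
$$\Gamma=K(a,y)+(\mu-y)\pi_0\Big(\int c-a\Big)+\Big(1-\frac y\mu\Big)\int hc+\mathbb ER(X).\tag{8}$$

### 6.5 Proof of Theorem 5.2(a)

Write $B=\alpha\eta$ and $\ell=\ell_\eta$.

**Step 1: every rule satisfying (V1) has a bounded wealth.** Fix $n$. Define Borel functions $U_i$ of $(p_1,\dots,p_i)$ by $U_n=0$ and
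$$U_{i-1}=\max\Big\{\int\big[U_i+(1-\alpha)T_i\big]\,dp_i,\ \ \operatorname*{ess\,sup}_{p_i}\big[U_i-\alpha T_i\big]\Big\}.\tag{9}$$
By induction, $U_i\ge0$. We claim that $U_m\le B$ at every history.

Fix a history of length $m<n$ and $\delta>0$. Let the first $m$ hypotheses be non-null with the given $p$-values. At each later step $i\le n$, proceed as follows.

- If the first entry attains the maximum in (9), let $H_i$ be null and $p_i$ uniform.
- Otherwise let $H_i$ be non-null. Draw $p_i$ uniformly from the set, of positive measure, on which $U_i-\alpha T_i\ge U_{i-1}-\delta$.

This stream satisfies (CV), and $\mathbb E[(N_i-\alpha)T_i+U_i\mid\mathcal F_{i-1}]\ge U_{i-1}-\delta$. Summing and using (V1),
$$U_m-n\delta\le\mathbb E[V(m,n)-\alpha D(m,n)]\le B.$$
Letting $\delta\to0$ proves the claim.

At any history of length $i-1$, put $w=U_{i-1}$, $a=\alpha_i$ and $c(p_i)=w+\alpha T_i-U_i$. Then (9) gives
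$$c\ge0\ \text{ a.e.},\qquad \int c\ge a,\qquad w\in[0,B],\qquad w+X=U_i\in[0,B].\tag{10}$$
In the mixture model, the expected values of $\Gamma$ over the $n$ steps sum to
$$nr_*-\mathbb ED(n)+\mathbb E[u(U_n)-u(U_0)].$$
It therefore suffices to find a bounded $f$ on $[0,B]$, not depending on $n$, such that $\Gamma\ge(1-o(1))\ell$ for all triples $(w,a,c)$ satisfying (10).

**Step 2: the choice of $f$.** Fix $t,\delta\in(0,1)$, and choose $M=M(t)$ with $(2/\pi)\arctan M>\sqrt t$. Let $f$ solve
$$f''=S\big(t\ell+\omega(f')^2\big),\qquad f'(B/2)=0.$$
By Lemma 6.1(iii), $\mathcal B(t\ell)\ge B/\sqrt t$. Separating variables and using Lemma 6.1(iv), we see that $f$ exists on $[0,B]$ and that $|f'|\le M\sqrt{\ell/\omega}$ there.

Fix a triple satisfying (10). Put
$$y=f'(w),\qquad x=t\ell+\omega y^2\in[t\ell,(1+M^2)\ell],\qquad s=S((1-\delta)x).$$
All estimates below hold as $\eta\to\infty$, uniformly in the triple. By (6), $s+\theta_s=O(\ell)$.

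If $|y'-y|\le\ell^{3/4}$, then $t\ell+\omega y'^2\ge(1-\delta)x$ for large $\eta$. So $f''\ge s$ as long as $f'$ stays within $\ell^{3/4}$ of $y$. Consequently, whenever $w+z\in[0,B]$,
$$R(z)\ge R_0(z):=\int_0^{|z|}\big(sv\wedge\ell^{3/4}\big)\,dv.$$

**Step 3: the one-step bound.** We may assume $\Gamma\le\ell$. The last three terms in (8) are nonnegative, and (7) gives $K(a,y)\ge-\omega y^2-o(\ell)$. It follows that $\int hc=O(\ell)$. It also follows that $K(a,y)\le\ell$, which forces $a=a_*+o(1)$. Using $\int c\ge a$, we obtain
$$\Gamma\ge-\omega y^2+\theta_sa_*+\int\big[(h-\theta_s)c+gR_0(X)\big]-o(\ell).\tag{11}$$

For $p>a$, the integrand is at least $(h-\theta_s)c+\pi_0R_0(c)$. Since $\theta_s\le\pi_0\ell^{3/4}$, this convex function of $c\ge0$ has its minimum in the range where $R_0(c)=sc^2/2$. The minimum equals $-(\theta_s-h)_+^2/(2\pi_0s)$.

For $p\le a$, convexity and $s\alpha\le\ell^{3/4}$ give $R_0(\alpha-c)\ge s\alpha^2/2-s\alpha c$. On this range $h\ge h(a_*)/2>0$ and $g=\pi_0+h/\mu$, so $h-\theta_s\ge s\alpha g$ for large $\eta$. The integrand is therefore at least $gs\alpha^2/2$.

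Insert these bounds in (11), and use (6) and $G(a)=r_*+o(1)$:
$$\Gamma\ge-\omega y^2+\Lambda(s)-o(\ell)=t\ell-\delta x-o(\ell)\ge\big(t-\delta(1+M^2)-o(1)\big)\ell.$$
Letting $\eta\to\infty$, then $\delta\to0$, and then $t\to1$ proves (a). ∎

### 6.6 Proof of Theorem 5.2(b)

We first construct a rule tuned to $G$ that tolerates small errors in $G$. Let $\mathcal N_\eta$ be the set of distribution functions $\tilde G$ on $[0,1]$ such that
$$\|\tilde G-G\|_\infty\le4\eta^{-4},\qquad \tilde G(x)\ge x\log^2(1/x)\quad\text{for }0<x\le1/\eta.$$

**Lemma 6.2.** *Assume (A) and fix $\delta\in(0,1)$. For all large $\eta$ there is a capped rule with cap at most $\alpha\eta$ that has the following property. For i.i.d. $p$-values with any law $\tilde G\in\mathcal N_\eta$, and any positive initial wealth,*
$$\liminf_{n\to\infty}\mathbb ED(n)/n\ge r_*-e^{13\delta}\ell_\eta.$$

*Proof.* We choose $y_0>0$ small, then $w_0$ large, and finally $\eta$ large.

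**Step 1: the potential and the cap.** Set
$$\omega'=e^{-6\delta}\omega,\quad \ell'=e^{8\delta}\ell_\eta,\quad x_0=\omega'y_0^2,\quad s_0=S(x_0),\quad a_0=a_*-\nu y_0,\quad Y=s_0w_0>y_0.$$
Let $\bar y$ be the projection of $y$ onto $[-y_0,y_0]$, and let $x(y)=(\ell'+\omega'y^2)\wedge x_0$. Note that $x(y)\le\ell'+\omega'\bar y^2$.

Define a convex $C^2$ function on $(0,\infty)$ by
$$f'(w)=-Ye^{w_0/w-1}\quad(w\le w_0),\qquad f''=S(x(f'))\quad(w\ge w_0).$$
Let the cap $B$ solve $f'(B)=\mu$, so that $B$ minimizes $u$. Separation of variables and Lemma 6.1(iii) give
$$\alpha\le w_0\le B\le w_0+\frac{Y+\mu}{s_0}+e^{3\delta}\mathcal B(\ell')\le O(1)+e^{-\delta}\alpha\eta\le\alpha\eta.$$

**Step 2: levels and charges.** For $0<x\le x_0$, put $s=S(e^\delta x)$ and
$$q^x=\frac1\delta\int_{e^\delta x}^{e^{2\delta}x}q_{S(v)}\,\frac{dv}v.$$
The averaging makes the charge vary slowly with the wealth. The function $q^x$ is nondecreasing in $p$ and has integral $a_*$. By (6), it vanishes wherever $h\ge Cx$. Moreover,
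$$Q_s(q^x)\le e^{2\delta}x,\qquad s(\alpha+q^x)\le Cx,\qquad |\partial_xq^x|\le\frac{C}{\delta S(x)}.\tag{12}$$
The first bound follows from convexity of $Q_s$, because $Q_s(q_{S(v)})\le Q_{S(v)}(q_{S(v)})=v$ for $v\ge e^\delta x$. The other two follow from (6), which gives $q_{S(v)}\le Cv/S(v)$, and from monotonicity of $v/S(v)$.

With $y=f'(w)$ and $x=x(y)$, define for $w\le B$
$$a(w)=\begin{cases}a_0e^{1-w_0/w},&w\le w_0,\\ a_*+\nu\bar y,&w\ge w_0,\end{cases}\qquad\qquad c(w,p)=\frac{a(w)}{a_*}\,q^{x}(p).$$
For $w>B$, use the values at $B$.

The level is nondecreasing, and $\int c=a$. Since $h(a_*)>0$, the charge vanishes on $[0,a_*+\nu y_0]$ when $y_0$ is small. Thus (R1) holds.

For $w\ge w_0$, we have $|a'|\le\nu S(x)$ and $|dx/dw|\le2\omega y_0S(x)$. Hence (12) gives $|\partial_wc|\le Cx_0+Cy_0/\delta\le1/2$. For $w\le w_0$, the profile $q^{x_0}$ is fixed and $|a'|\le C/w_0$, so again $|\partial_wc|\le1/2$. As $c\to0$ when $w\to0$, we obtain (R2) and $c\le w/2$.

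**Step 3: the bound on $\Gamma$ for $w_0\le w\le B$.** We first work under $G$. By (12), $s|X|\le C_1x$, where $C_1$ depends only on $G$ and $\alpha$. We claim that
$$f''\le e^\delta s\quad\text{between }w\text{ and }w+X.\tag{13}$$

Below $w_0$ we have $f''=s_0v(1+\log v)^2$, with $v=|f'|/Y$. So for large $w_0$, $f''\le e^\delta S(x(f'))$ wherever $f'\ge-Y-1$.

The function $\sqrt{x(\cdot)}$ is $\sqrt\omega$-Lipschitz. For small $y_0$, therefore, $3C_1x\le1$, and $|y'-y|\le3C_1x$ implies $x(y')\le e^\delta x$. Thus $f''\le e^\delta s$ as long as $|f'-y|\le3C_1x$. Since $e^\delta s|X|<3C_1x$, this range is never left during the jump. This proves (13).

For small $y_0$, the ratios $a/a_*$ and $G(a)/r_*$ are close to $1$, and so is $g/\pi_0$ on the support of $c$. Also $\mathbb EX^2=\alpha^2G(a)+\int c^2g$. Hence (12) and (13) yield
$$\Big(1-\frac{\bar y}\mu\Big)\int hc+\mathbb ER(X)\le e^{2\delta}Q_s(q^x)\le e^{4\delta}x.$$

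If $y\ne\bar y$, then $|\bar y|=y_0$ and
$$\mathbb EX=b(a_*+\nu\bar y)+O(y_0^2).$$
For small $y_0$, this has the sign opposite to $\bar y$. So $(y-\bar y)\mathbb EX\le0$, and replacing $y$ by $\bar y$ in the first three terms of (8) can only increase their sum. By (7),
$$\Gamma\le-e^{-\delta}\omega\bar y^2+e^{4\delta}(\ell'+\omega'\bar y^2)\le e^{12\delta}\ell_\eta.$$

Now let $\tilde\Gamma$ be defined as $\Gamma$, with $\tilde G\in\mathcal N_\eta$ in place of $G$ and with $r_*$ unchanged. On $[w_0/2,B+\alpha]$, $|u'|$ is bounded independently of $\eta$. Since $X$ is monotone in $p$, the function $p\mapsto u(w+X)$ has total variation $O(\eta)$. Thus $|\tilde\Gamma-\Gamma|=O(\eta^{-3})=o(\ell_\eta)$, and
$$\tilde\Gamma\le e^{13\delta}\ell_\eta.\tag{14}$$

**Step 4: the bound for $w<w_0$.** Put $t=w_0/w=\log(ea_0/a)\ge1$. In this range $a|y|=a_0Y$.

Step 3 showed that $\mathbb EX>0$ at $w_0$ under $G$. We can therefore choose $\bar g>\int q^{x_0}g/a_*$ and $\zeta>0$ such that $\alpha G(a_0)>(1+\zeta)^3\bar ga_0$. For large $\eta$, all $\tilde G\in\mathcal N_\eta$ and all $a\le a_0$,
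$$\mathbb E_{\tilde G}\,c\le\bar ga,\qquad \alpha\tilde G(a)\ge(1+\zeta)^3\bar ga,\qquad \tilde G(a)\ge c_1at^2.\tag{15}$$
Here $\bar g$, $\zeta$ and $c_1>0$ do not depend on $w_0$ or $\eta$. The first bound holds because $q^{x_0}$ is bounded and monotone. For $a\ge1/\eta$, the other two follow from $\tilde G(a)\ge(1-4\eta^{-3})G(a)$, concavity of $G$, and (A). For $a<1/\eta$, they follow from $\tilde G(a)\ge a\log^2(1/a)$.

Consider a downward move. Since $c\le w/2$,
$$\log\frac{|f'(w-c)|}{|y|}\le\frac{2t^2c}{w_0}.$$
The product $t^2c$ is bounded independently of $w$ and $w_0$. For large $w_0$, therefore,
$$\mathbb E_{\tilde G}[f(w-c)-f(w)]\le(1+\zeta)\bar ga_0Y.$$

Consider an upward move. On $[w,w+\alpha]$ we have $f'<0$ and $f''/|f'|\le2t^2/w_0$, provided $w_0\ge2\alpha$. Using $(1-e^{-z})/z\ge1/(1+z)$ and then (15), for large $w_0$,
$$\tilde G(a)\big[f(w)-f(w+\alpha)\big]\ge\frac{\alpha|y|\tilde G(a)}{1+2\alpha t^2/w_0}\ge\frac{a_0Y}{\frac1{(1+\zeta)^3\bar g}+\frac2{c_1w_0}}\ge(1+\zeta)^2\bar ga_0Y.$$
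Together, these bounds give $\tilde\Gamma\le1+\mu\bar g-\zeta\bar ga_0s_0w_0\le0$ for large $w_0$. So (14) holds on all of $(0,B]$.

**Step 5: summation.** After one step the wealth lies in $(0,B]$. It then falls by at most half per step, so $u(W_i)$ is integrable. Since $B$ minimizes $u$, truncation at the cap cannot increase $u$. Summing (14) from a wealth $w\le B$ gives
$$\mathbb ED(n)\ge n\big(r_*-e^{13\delta}\ell_\eta\big)-\big(u(w)-u(B)\big).$$
This proves the lemma. ∎

**The adaptive rule.** Let $G_1,G_2,\dots$ be continuous distribution functions on $[0,1]$ that are dense among all such functions in the supremum norm. For $x<1$, set
$$G_j^-(x)=\max\big\{G_j(x)-2\eta^{-4},\ z\log^2(1/z)\big\},\qquad z=x\wedge\eta^{-1}\wedge e^{-2},$$
and set $G_j^-(1)=1$. This is a distribution function.

Define the *value* of a capped rule under a law as the infimum, over positive initial wealths, of $\liminf_n\mathbb ED(n)/n$. For each $j$, fix a capped rule $\mathcal R_j$ with cap at most $\alpha\eta$ whose value under $G_j^-$ is within $\eta^{-4}$ of the supremum over such rules.

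Take the perfect squares as pilot steps, and start with $j=1$. After each pilot step, compute the empirical distribution function $\hat G$ of the pilot $p$-values. If $\|G_j-\hat G\|_\infty>2\eta^{-4}$, replace $j$ by the smallest index at distance at most $\eta^{-4}$ from $\hat G$, when one exists. At non-pilot steps, apply $\mathcal R_j$ to the current wealth. This rule does not depend on $G$, and it is $\eta$-valid by Theorem 2.2.

Let $G$ satisfy (A). By the Glivenko–Cantelli theorem, almost surely $\|\hat G-G\|_\infty<\eta^{-4}/2$ from some time on. After that time, $j$ changes at most once. Its final value satisfies $\|G_j-G\|_\infty\le2\eta^{-4}$. For all $\eta$ above a threshold depending only on $G$, it follows that $G_j^-\le G$ and $G_j^-\in\mathcal N_\eta$.

By Lemma 6.2, for large $\eta$ the value of $\mathcal R_j$ under $G_j^-$ is at least $r_*-e^{13\delta}\ell_\eta-\eta^{-4}$. Decreasing the $p$-values cannot reduce the discoveries of a capped rule, so its value under $G$ is at least as large.

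Condition on all pilot $p$-values and on the history up to the last change of $j$. The remaining non-pilot $p$-values are i.i.d. with law $G$, the wealth is positive, and the pilot steps have density zero. Fatou's lemma gives
$$\liminf_{n\to\infty}\mathbb ED(n)/n\ge r_*-e^{13\delta}\ell_\eta-\eta^{-4}.$$
Since $\eta^{-4}=o(\ell_\eta)$ and $\delta$ is arbitrary, (b) follows. ∎

## Appendix A. Proof of Lemma 6.1

The function $h$ is nonnegative, nonincreasing and continuous on $(0,1]$, with $h(1)=0$. We set $h(0)=\infty$. Hence
$$\int(\theta_s-h)_+=\pi_0a_*s\tag{16}$$
defines a continuous increasing function $\theta_s>0$ that tends to $0$ with $s$.

For $q\ge0$ we have pointwise
$$(h-\theta_s)q+\frac{\pi_0sq^2}2\ge-\frac{(\theta_s-h)_+^2}{2\pi_0s},$$
with equality at $q=q_s$. Integration proves the formula in (6). By (16), the integral in that formula is at most $\theta_sa_*/2$. Hence
$$\frac{\theta_sa_*}2\le\Lambda(s)-\frac{s\alpha^2r_*}2\le\theta_sa_*.$$
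This proves (i) and shows that $\Lambda(0+)=0$.

The function $\Lambda$ is an infimum of affine functions with slopes at least $\alpha^2r_*/2$. It is therefore concave, strictly increasing and unbounded. So $\rho(x)=x/S(x)$ is continuous, nonincreasing and at least $\alpha^2r_*/2$. This proves (ii).

A change of variables gives
$$\mathcal B(\ell)=\frac1{\sqrt{\omega\ell}}\int_{-\infty}^\infty\rho\big(\ell(1+v^2)\big)\frac{dv}{1+v^2}.\tag{17}$$
Part (iii) follows from the properties of $\rho$. Part (iv) holds because $\rho(\ell(1+v^2))$ is nonincreasing in $|v|$. ∎

## Appendix B. Proof of Corollary 5.3

In case (i), $\int(\theta-h)_+^j\sim(1-\lambda)\theta^j$ as $\theta\to0$, for $j=1,2$. By (16) and (6), $\Lambda(s)\sim s\sigma^2/2$. Dominated convergence in (17) gives
$$\mathcal B(\ell)\sim\frac{\pi\sigma^2}{2\sqrt{\omega\ell}}.$$

In case (ii), as $\theta\to0$,
$$\int(\theta-h)_+\sim\frac{\gamma}{\gamma+1}h_0^{-1/\gamma}\theta^{1+1/\gamma},\qquad \int(\theta-h)_+^2\sim\frac{2\gamma\theta}{2\gamma+1}\int(\theta-h)_+.$$
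Thus $s=o(\theta_s)$ and $\Lambda(s)\sim a_*\theta_s(\gamma+1)/(2\gamma+1)$, which gives $S(x)\sim Ax^{1+1/\gamma}$. The ratio $\rho(\ell(1+v^2))/\rho(\ell)$ is at most $1$ and tends to $(1+v^2)^{-1/\gamma}$. By (17),
$$\mathcal B(\ell)\sim\frac{\ell^{-1/2-1/\gamma}}{A\sqrt\omega}\int_{-\infty}^\infty(1+v^2)^{-1-1/\gamma}\,dv.$$
Solving (2) in each case proves the corollary. ∎

## References

[AR14] E. Aharoni and S. Rosset. Generalized α-investing: definitions, optimality results and application to public databases. *JRSS B*, 2014.

[BH95] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *JRSS B*, 1995.

[CA17] S. Chen and E. Arias-Castro. Sequential multiple testing. arXiv:1705.10190.

[FS08] D. Foster and R. Stine. α-investing: a procedure for sequential control of expected false discoveries. *JRSS B*, 2008.

[FXR24] L. Fischer, Z. Xu and A. Ramdas. An online generalization of the (e-)Benjamini–Hochberg procedure. arXiv:2407.20683.

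[GGLS26] A. Grandhi, W. Guo, J. M. Loh and S. Sarkar. False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490.

[GSW23] B. Gang, W. Sun and W. Wang. Structure-adaptive sequential testing for online false discovery rate control. *JASA*, 2023.

[JM15] A. Javanmard and A. Montanari. On online control of false discovery rate. arXiv:1502.06197.

[JM18] A. Javanmard and A. Montanari. Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.*, 2018.

[LGSF17] G. Lynch, W. Guo, S. Sarkar and H. Finner. The control of the false discovery rate in fixed sequence multiple testing. *Electron. J. Stat.*, 2017.

[LHRWZ26] L. Lu, Y. Huo, H. Ren, Z. Wang and C. Zou. Moving-window FDP-guided adaptive online multiple testing. arXiv:2612.16292.

[RKJC21] Q. Rebjock, B. Kurt, T. Januschowski and L. Callot. Online false discovery rate control for anomaly detection in time series. *NeurIPS*, 2021.

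[RYWJ17] A. Ramdas, F. Yang, M. Wainwright and M. Jordan. Online control of the false discovery rate with decaying memory. *NeurIPS*, 2017.

[RZWJ18] A. Ramdas, T. Zrnic, M. Wainwright and M. Jordan. SAFFRON: an adaptive algorithm for online control of the false discovery rate. *ICML*, 2018.

[S02] J. Storey. A direct approach to false discovery rates. *JRSS B*, 2002.

[SK13] R. Srivastava and C. E. Koksal. Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage. *IEEE/ACM Trans. Netw.*, 2013.

[TR21] J. Tian and A. Ramdas. Online control of the familywise error rate. *Stat. Methods Med. Res.*, 2021.

[XFR26] Z. Xu, L. Fischer and A. Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.

[XR22] Z. Xu and A. Ramdas. Dynamic algorithms for online multiple testing. arXiv:2010.13953.
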